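# A short proof, and a correction, of Härdle's law of the iterated logarithm for regression estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of Härdle's (1984) pointwise law of the iterated logarithm for kernel regression estimators, under his smoothness, bandwidth and truncation conditions. Bernstein's inequality and Lindeberg's central limit theorem take the place of strong approximation. The general array theorem from which Härdle derived this law is false as stated. We prove it with an amended tail condition and a polylogarithmic covering condition, and show that the order of the covering bound cannot be increased. The argument also gives the law for Legendre series estimators, provided the bias is subtracted or is negligible.

*AMS subject classification.* Primary 60F15; secondary 62G08.

*Key words and phrases.* Law of the iterated logarithm, triangular array, Nadaraya–Watson estimator, Legendre series.

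## 1. Introduction and background

Consider independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ with $EY^2<\infty$, where $X$ has density $f$. Put
$$m(x)=E(Y\mid X=x),\qquad S^2(x)=E(Y^2\mid X=x),\qquad V^2=S^2-m^2.$$
Given functions $K_r$ that concentrate at a fixed point $x$, and a sequence $r=r(n)$, form
$$\hat\psi_n=n^{-1}\sum_{i\le n}K_r(X_i)Y_i,\qquad \hat f_n=n^{-1}\sum_{i\le n}K_r(X_i).\tag{1.1}$$
One estimates $m(x)$ by $\hat\psi_n/\hat f_n$, or by $\hat\psi_n/f(x)$ when $f$ is known. Our subject is the exact almost sure size of the error.

Hall (1981) obtained laws of the iterated logarithm (LIL) for density estimators from the Komlós–Major–Tusnády approximation. Härdle (1984), cited below as [H], treated regression. His argument combines the Rosenblatt transformation, Tusnády's (1977) approximation of the bivariate empirical process, and Hall's treatment of the resulting Gaussian sequence. The ratio estimator also requires Hall's density LIL and a consistency theorem of Noda (1976).

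Later approaches use general empirical process theory. Deheuvels and Mason (1994) proved functional laws for local empirical processes. Einmahl and Mason (1997) covered kernel regression through a Gaussian approximation of such processes. Arcones (1997) gave criteria of Ledoux–Talagrand type for triangular arrays. Hall (1991) worked conditionally on the design. These papers go beyond [H] in directions that we do not pursue.

The present proof needs no coupling, no inequality for suprema of empirical processes, and no moderate deviation theorem. For the upper bound we write each summand as a sum of three terms and apply the scalar Bernstein inequality to each. This is a truncated form of classical chaining, and bandwidth grids are familiar in this field; see, for example, Varron and Van Keilegom (2011). The point is that at the LIL scale one grid of polylogarithmic size suffices. The lower bound adapts de Acosta's (1983) device of applying the central limit theorem to groups of observations.

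The results compare with those of [H] as follows.

- **The array law** ([H], Theorem 2) cannot be proved as printed, because its hypotheses allow the upper limit to be infinite. We prove it after adding a covering condition and restoring a factor $Y^2$ in a tail condition. Counterexamples show that neither change can be omitted (Sections 2 and 3).
- **The kernel laws** ([H], Theorems 3 and 4) are proved in full, with truncation levels subject to conditions (2.1) and (2.2) of [H], as stipulated there. The covering condition holds automatically (Section 4).
- **The Legendre law** ([H], Theorem 5) is proved under the same truncation conditions, given the bias estimate used in [H]. That estimate holds under an explicit smoothness condition, but two derivatives do not suffice (Section 5).

The Gaussian coupling in Theorem 1 of [H] is neither used nor reproved.

## 2. A law of the iterated logarithm for a triangular array

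Let $Z,Z_1,Z_2,\dots$ be i.i.d. For $n\ge3$ write
$$S_n(g)=\sum_{i\le n}\{g(Z_i)-Eg(Z)\},\qquad \|g\|^2=Eg^2(Z),$$
$$L_n=\log\log n,\qquad \phi_n=(2nL_n)^{1/2},\qquad b_n=n^{1/2}/\log n.$$
We use three conditions on a sequence of functions $g_n$.

**(T)** $\sum_n\tau_n/L_n<\infty$, where $\tau_n=E(|g_n(Z)|-b_n)_+^2$.

**(C)** $\lim_{\varepsilon\to0}\limsup_{N\to\infty}\max_{(1-\varepsilon)N\le n\le N}\|g_n-g_N\|=0$.

**(E)** For some constant $A$ and all large $N$, the integers in $[N/2,N]$ can be divided into at most $(\log N)^A$ classes such that $\|g_n-g_\nu\|^2\le1/\log N$ whenever $n$ and $\nu$ are in the same class.

**THEOREM 1.** *Let $Eg_n(Z)=0$ and $\|g_n\|\to s<\infty$. Under (T),*
$$\limsup_{n\to\infty}\pm S_n(g_n)/\phi_n\ge s\quad\text{a.s.}$$
*Under (T), (C) and (E), equality holds almost surely.*

For the array of [H], take $Z=(X,Y)$ and functions $K_{r(n)}$ of bounded variation. Set
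$$\sigma(\nu,n)=\operatorname{cov}\{K_{r(\nu)}(X)Y,\ K_{r(n)}(X)Y\},\qquad \sigma_n^2=\sigma(n,n)>0,$$
$$g_n(Z)=\{K_{r(n)}(X)Y-EK_{r(n)}(X)Y\}/\sigma_n.$$
Let $a_n\to\infty$ and $0<u_n\le\infty$, and put $v_n=\int_{|u|\le u_n}|dK_{r(n)}(u)|+|K_{r(n)}(-u_n-)|$. The hypotheses, numbered as in [H], are
$$a_nv_n=o\big(\sigma_n(nL_n)^{1/2}/(\log n)^2\big),\tag{2.1}$$
$$\sum_n\frac{E\{K_{r(n)}^2(X)Y^2I(|X|>u_n\text{ or }|Y|>a_n)\}}{\sigma_n^2L_n}<\infty,\tag{2.2}$$
$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}\max_{|\nu-n|\le\varepsilon n}|\sigma(\nu,n)/\sigma_n^2-1|=0.\tag{2.3}$$
In [H] the part of (2.2) on $\{|X|>u_n\}$ is printed without $Y^2$. The printed form implies (2.2) if $S^2$ is bounded or the cutoff $u_n$ is inactive. Remark 1 shows that it is insufficient in general.

**THEOREM 2.**

(a) *Under (2.1) and (2.2), $\limsup\pm S_n(g_n)/\phi_n\ge1$ a.s.*

(b) *Under (2.1)–(2.3) and (E), $\limsup\pm S_n(g_n)/\phi_n=1$ a.s.*

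(c) *For any sequence $A_N\to\infty$ there is an array that satisfies (2.1)–(2.3), with either form of (2.2), and satisfies (E) with $A_N$ in place of $A$, but has $\limsup S_n(g_n)/\phi_n=\infty$ a.s.*

Both classes of estimators are covered by one consequence of Theorem 1. Let $J$ be a compact interval containing $x$, and assume:

**(D)** $f$ and $S^2$ are bounded on $J$; $f,m,S^2$ are continuous at $x$; and $f(x)>0$.

Let $r$ range over an unbounded subset of $[1,\infty)$, and let $K_r(X)=0$ a.s. on $\{X\notin J\}$. With $C$ denoting constants, suppose that
$$|K_r(u)|\le C\min(r,|u-x|^{-1})\ \text{ on }J,\qquad \frac1r\int_JK_r^2\to\kappa,\qquad \int_J(K_r-K_{r'})^2\le C|r-r'|.\tag{2.4}$$
Finally, let $r=r(n)\to\infty$ and $a_n\ge1$ satisfy
$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}\max_{|\nu-n|\le\varepsilon n}|r(\nu)/r(n)-1|=0,\tag{2.5}$$
$$a_nr^{1/2}=o(b_n),\qquad\sum_n\frac{E\{K_r^2(X)Y^2I(|Y|>a_n)\}}{rL_n}<\infty.\tag{2.6}$$
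Put $\lambda_n=\{n/(2rL_n)\}^{1/2}$.

**THEOREM 3.** *Under (D) and (2.4)–(2.6),*
$$\limsup\pm\lambda_n(\hat\psi_n-E\hat\psi_n)=\{\kappa f(x)S^2(x)\}^{1/2}\quad\text{a.s.}\tag{2.7}$$
*If also the biases $E\hat\psi_n-m(x)f(x)$ and $E\hat f_n-f(x)$ are $o(1/\lambda_n)$, then almost surely*
$$\begin{aligned}\limsup\pm\lambda_n\{\hat\psi_n/f(x)-m(x)\}&=\{\kappa S^2(x)/f(x)\}^{1/2},\\ \limsup\pm\lambda_n\{\hat\psi_n/\hat f_n-m(x)\}&=\{\kappa V^2(x)/f(x)\}^{1/2}.\end{aligned}\tag{2.8}$$

## 3. Proofs

We begin with the usual maximal form of Bernstein's inequality.

**LEMMA 1.** *If $|g|\le c$ and $\|g\|\le v$, with $c,v>0$, then for $t>0$*
$$P\Big\{\max_{n\le N}S_n(g)>v(2Nt)^{1/2}+ct\Big\}\le e^{-t}.$$

**PROOF.** For $0<\theta<1/c$,
$$\log Ee^{\theta(g-Eg)}\le E(e^{\theta g}-1-\theta g)\le\frac{\theta^2v^2}{2(1-\theta c)}.$$
Apply Doob's inequality to the submartingale $e^{\theta S_n(g)}$. The maximum exceeds $N\theta v^2/\{2(1-\theta c)\}+t/\theta$ with probability at most $e^{-t}$. Take $1/\theta=c+v\{N/(2t)\}^{1/2}$. ∎

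**PROOF OF THEOREM 1.** The hypotheses are symmetric, so we treat the plus sign.

*Upper bound.* Fix $0<\delta<1/2$. By (C), choose $0<\varepsilon\le\delta$ such that $\|g_n-g_N\|\le\delta$ for $(1-\varepsilon)N\le n\le N$ and all large $N$. Put $N_k=\lfloor(1+\varepsilon)^k\rfloor$. For large $k$ consider the block $N_{k-1}<n\le N$, where $N=N_k$. It lies in $[(1-\varepsilon)N,N]$.

For $n$ in the block let $\bar g_n=\max\{-b_N,\min(g_n,b_N)\}$. Since $b_n\le b_N$, we have $\|g_n-\bar g_n\|^2\le\tau_n$. By (T), the series $\sum_nES_n(g_n-\bar g_n)^2/\phi_n^2$ converges, so $S_n(g_n-\bar g_n)=o(\phi_n)$ a.s.

Let $n'$ be the first index of the block that lies in the same class of (E) as $n$. Write
$$\bar g_n=\bar g_N+(\bar g_{n'}-\bar g_N)+(\bar g_n-\bar g_{n'}).$$
Clipping at a common level increases neither norms nor distances. We may therefore apply Lemma 1 to every function occurring on the right, with $c=2b_N$ and the following values.

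| Function | Number, at most | $v$ | $t$ | $v(2Nt)^{1/2}$ |
|---|---|---|---|---|
| $\bar g_N$ | $1$ | $s+\delta$ | $(1+\delta)L_N$ | $(s+\delta)(1+\delta)^{1/2}\phi_N$ |
| $\bar g_{n'}-\bar g_N$ | $(\log N)^A$ | $\delta$ | $(A+2)L_N$ | $\delta(A+2)^{1/2}\phi_N$ |
| $\bar g_n-\bar g_{n'}$ | $N$ | $(\log N)^{-1/2}$ | $2\log N$ | $2N^{1/2}$ |

In each row $ct\le4N^{1/2}=o(\phi_N)$. The exceptional probabilities total at most
$$(\log N)^{-1-\delta}+(\log N)^{-2}+N^{-1},$$
which is summable along $N=N_k$. Within a block, $\phi_N/\phi_n\le(1-\delta)^{-1/2}+o(1)$. By the Borel–Cantelli lemma,
$$\limsup\frac{S_n(g_n)}{\phi_n}\le\frac{(s+\delta)(1+\delta)^{1/2}+\delta(A+2)^{1/2}}{(1-\delta)^{1/2}}\quad\text{a.s.}$$
Let $\delta\to0$.

*Lower bound.* If $s=0$, then $S_n(g_n)/\phi_n\to0$ in probability, hence almost surely along a subsequence. So let $s>0$.

Choose $n_k$ to minimize $\tau_n$ over $(k!)^2\le n\le2(k!)^2$. The sum of $1/L_n$ over this range tends to infinity, so (T) gives $\tau_{n_k}\to0$. Also $n_{k-1}/n_k\le2/k^2$ and $L_{n_k}\sim\log k$. Fix $z>0$, let $\Phi$ be the standard normal distribution function, and put
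$$\rho=\frac{1-\Phi(z)}2,\qquad q=\Big\lfloor\frac{\log k}{\log(1/\rho)}\Big\rfloor,\qquad \ell=\Big\lfloor\frac{n_k-n_{k-1}}q\Big\rfloor.$$
For large $k$, divide the last $q\ell$ summands of $S_{n_k}(g_{n_k})$ into $q$ groups of size $\ell$. We have $b_{n_k}=o(\ell^{1/2})$ and
$$E\{g_{n_k}^2I(|g_{n_k}|>2b_{n_k})\}\le4\tau_{n_k}\to0.$$
By Lindeberg's theorem, a given group has sum greater than $sz\ell^{1/2}$ with probability tending to $2\rho$. For large $k$, all $q$ groups therefore do so with probability at least $\rho^q\ge1/k$. These events involve disjoint sets of observations for different $k$, so almost surely infinitely many occur.

The remaining summands number at most $n_{k-1}+q=O(n_k/k^2)$. Their sum divided by $n_k^{1/2}$ has second moment $O(k^{-2})$, and so tends to zero a.s. Hence
$$\limsup\frac{S_n(g_n)}{\phi_n}\ge\lim_k\frac{szq\ell^{1/2}}{\phi_{n_k}}=\frac{sz}{\{2\log(1/\rho)\}^{1/2}}\quad\text{a.s.}$$
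Let $z\to\infty$ and use $\log(1/\rho)\sim z^2/2$. ∎

Condition (T) will be checked as follows.

**LEMMA 2.** *Let $W_n=U_n+R_n$ be functions of $Z$ with $\|U_n\|_\infty=o(b_n)$ and $\sum\|R_n\|^2/L_n<\infty$. Then $g_n=W_n-EW_n$ satisfies (T).*

**PROOF.** We have $|ER_n|\le\|R_n\|=o(L_n^{1/2})=o(b_n)$. Thus $|g_n|\le b_n+|R_n|$ for large $n$, and $\tau_n\le\|R_n\|^2$. ∎

**PROOF OF THEOREM 2(a), (b).** In Lemma 2 take $W_n=K_{r(n)}(X)Y/\sigma_n$ and $U_n=W_nI(|X|\le u_n,|Y|\le a_n)$. By (2.1), $|U_n|\le a_nv_n/\sigma_n=o(b_n)$, and (2.2) is the condition on $R_n$. This gives (T).

By (2.3), both $\sigma(\nu,n)/\sigma_n^2$ and $\sigma(\nu,n)/\sigma_\nu^2$ tend to 1 as $n\to\infty$ and $\nu/n\to1$. So does their geometric mean $Eg_\nu g_n$, which gives (C). Apply Theorem 1 with $s=1$. ∎

**PROOF OF THEOREM 3.** Let $Y'$ be any of $Y$, $1$ and $Y-m(x)$. The function $w(u)=f(u)E(Y'^2\mid X=u)$ is bounded on $J$ and continuous at $x$. Put
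$$W_r=r^{-1/2}K_r(X)Y',\qquad g_n=W_{r(n)}-EW_{r(n)}.$$
The first part of (2.4) gives $\|W_r\|\le C$ and $EW_r=O(r^{-1/2}\log r)$. It also shows that the mass of $K_r^2/r$ on $J$ outside any neighborhood of $x$ tends to zero. The second part then gives $\|g_n\|^2\to\kappa w(x)$.

Condition (T) follows from (2.6) and Lemma 2. Take $R_n=r^{-1/2}K_r(X)YI(|Y|>a_n)$, or $R_n=0$ when $Y'=1$, so that $|U_n|\le Cr^{1/2}a_n$.

For $r\le r'$, the third part of (2.4) gives
$$\|W_{r'}-W_r\|\le C(1-r/r')^{1/2}+\{1-(r/r')^{1/2}\}\|W_r\|\le C(1-r/r')^{1/2}.$$
Consequently
$$\|g_n-g_\nu\|^2\le C|\log r(n)-\log r(\nu)|,$$
and (2.5) implies (C). Applying (2.5) a fixed number of times shows that the values $\log r(n)$, $N/2\le n\le N$, lie in an interval of bounded length. Cutting it into pieces of length $(\log N)^{-2}$ gives (E) with $A=3$.

Theorem 1 now yields
$$\limsup\pm\lambda_n\,n^{-1}\sum_{i\le n}\{K_r(X_i)Y_i'-EK_r(X)Y'\}=\{\kappa w(x)\}^{1/2}\quad\text{a.s.}$$
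The case $Y'=Y$ gives (2.7) and, under the bias assumption, the first line of (2.8). Since $\lambda_n\to\infty$ by (2.6), the case $Y'=1$ then gives $\hat f_n\to f(x)$ a.s. The second line follows from the case $Y'=Y-m(x)$ and the identity
$$\hat\psi_n/\hat f_n-m(x)=\{\hat\psi_n-m(x)\hat f_n\}/\hat f_n.\qquad∎$$

The rest of this section shows why the statement in [H] had to be changed. It is not used later.

**PROOF OF THEOREM 2(c).** Let $X$ be uniform on $[0,1]$ and let $Y$ be an independent standard normal variable. For large $k$ choose integers $M_k\le2^{k/4}$ such that
$$\delta_k=(\log k/\log M_k)^{1/4}\to0.$$
Let them grow slowly enough that $M_{k-1}+M_k\le(\log N)^{A_N}$ for $2^k\le N<2^{k+1}$. For $2^k\le n<2^{k+1}$, let $\Delta_n$ run cyclically through the $M_k$ equal subintervals of $[0,1]$. Set $r(n)=n$ and
$$K_n=I_{[0,1]}+\delta_kM_k^{1/2}I_{\Delta_n}.$$
Then $\|K_n(X)Y-Y\|=\delta_k\to0$, which gives (2.3) and $\sigma_n\to1$. With $u_n=2$ and $a_n=\log n$ we have $v_n=O(n^{1/8})$, so (2.1) and both forms of (2.2) hold. At most $M_{k-1}+M_k$ distinct functions $g_n$ occur in $[N/2,N]$, which gives the weakened form of (E).

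Write $M=M_k$. For $2^k\le n<2^k+M$ consider
$$T_n=M^{1/2}\sum_{i\le n}Y_iI(X_i\in\Delta_n).$$
Given the $X_i$, these are independent centered normal variables, because the intervals are disjoint. By Chebyshev's inequality for the cell counts, all their conditional variances are at least $2^{k-1}$, outside an event of probability at most $4M^2/2^k$. Thus
$$P\{\max T_n\le(2^{k-1}\log M)^{1/2}\}\le\Phi\big((\log M)^{1/2}\big)^M+4M^2/2^k\to0.$$
Almost surely, then, for infinitely many $k$ some such $n$ satisfies $\delta_kT_n>\delta_k^{-1}(2^{k-1}\log k)^{1/2}$. Now $\sigma_nS_n(g_n)=\sum_{i\le n}Y_i+\delta_kT_n$, and the first sum is $O(\phi_n)$ a.s. by Theorem 1. The upper limit is therefore infinite. ∎

**REMARK 1.** Without the factor $Y^2$ on $\{|X|>u_n\}$, even part (a) fails. Let $P(X>t)=t^{-10}$ for $t\ge1$, and let $Y=X^2\xi$ with $\xi$ an independent standard normal variable. Take $K_{r(n)}=I_{(n,\infty)}$ and $u_n=1$. Then $v_n=0$ and $\sigma(\nu,n)=\frac53\max(\nu,n)^{-6}$, and all the printed conditions hold. But $P(\max_{i\le n}X_i>n)\le n^{-9}$, so almost surely $S_n(g_n)=0$ for all large $n$.

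## 4. Kernel estimators

Let $K$ have bounded variation and vanish outside $[-1,1]$, with $\int K=1$ and $\int tK(t)\,dt=0$. For a bandwidth $h=h(n)$, take $r=1/h$ and $K_r(u)=rK(r(x-u))$ in (1.1). Then $\hat\psi_n/\hat f_n$ is the Nadaraya–Watson estimator, and (2.6) reads
$$a_n=o\Big(\frac{(nh)^{1/2}}{\log n}\Big),\qquad\sum_n\frac{E\{K^2((x-X)/h)Y^2I(|Y|>a_n)\}}{hL_n}<\infty.\tag{4.1}$$

**THEOREM 4.** *Let $f$ and $m$ be twice differentiable at $x$, let $S^2$ be continuous at $x$, and let $f(x)>0$. Suppose that $nh^5/L_n\to0$, that $h$ (equivalently $1/h$) satisfies (2.5), and that (4.1) holds for some $a_n\ge1$. Then almost surely*
$$\limsup\pm\Big(\frac{nh}{2L_n}\Big)^{1/2}\Big\{\frac{\hat\psi_n}{f(x)}-m(x)\Big\}=\Big\{\frac{S^2(x)}{f(x)}\int K^2\Big\}^{1/2},$$
$$\limsup\pm\Big(\frac{nh}{2L_n}\Big)^{1/2}\Big\{\frac{\hat\psi_n}{\hat f_n}-m(x)\Big\}=\Big\{\frac{V^2(x)}{f(x)}\int K^2\Big\}^{1/2}.$$

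This contains Theorems 3 and 4 of [H]. There $a_n$ is required to satisfy (2.1) and (2.2), with $u_n$ large enough to cover the support of the kernel. Since $v_n$ is then a constant multiple of $1/h$ and $\sigma_n^2=O(1/h)$, those conditions imply (4.1). We do not need continuity of $K$ or the condition $\sum n^{-2}h^{-1}<\infty$.

**PROOF.** Condition (D) holds on a small interval $J$ around $x$, and $J$ contains the support of $K_r$ for large $r$. The first two parts of (2.4) are immediate, with $\kappa=\int K^2$. For $r\le r'$, Fubini's theorem gives
$$\int|K(r't)-K(rt)|\,dt\le\Big(\frac1r-\frac1{r'}\Big)\int|y|\,|dK(y)|.$$
With $t=x-u$, write $K_{r'}(u)-K_r(u)=(r'-r)K(r't)+r\{K(r't)-K(rt)\}$. Since $K$ is bounded,
$$\int(K_{r'}-K_r)^2\le C\Big\{\frac{(r'-r)^2}{r'}+r^2\Big(\frac1r-\frac1{r'}\Big)\Big\}=C(r'-r).$$
Taylor's formula for $f$ and $mf$ shows that both biases are $O(h^2)$. This is $o(1/\lambda_n)$ because $nh^5/L_n\to0$. Apply Theorem 3. ∎

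**REMARK 2.** Alongside (2.1) and (2.2), Section 4 of [H] displays the conditions
$$\sum_n\frac h{L_n}E\{Y^2I(|Y|>a_n)\}<\infty,\qquad a_n=o\big((nL_n/h)^{1/2}/(\log n)^2\big),$$
and argues that they imply (2.1) and (2.2). They do not, and they cannot replace those hypotheses.

To see this, let $X$ be standard normal, $x=0$, and $D(u)=1+|u|^{-1/3}\log^+(1/|u|)$. Given $X=u$, let $Y$ be $N(0,D(u))$ with probability $1/D(u)$, and $N(0,1)$ otherwise. Then $m=0$, the function $S^2=2-1/D$ is continuous, and $E|Y|^{5/2}<\infty$. Take $K(t)=(1-|t|)_+$, $h=n^{-3/4}$ and $a_n=n^{1/2}$. The two displayed conditions and all the bandwidth conditions of [H] hold.

Consider the event that $h/4\le|X_n|\le h/2$, that $Y_n^2\ge D(X_n)$, and that $Y_n$ has the sign of $\sum_{i<n}K(X_i/h)Y_i$, with zero counted as positive. Its conditional probability given the past is nonrandom and at least $c/(n\log n)$ for some $c>0$. These events are thus independent and occur infinitely often a.s. On them, $\lambda_n|\hat\psi_n|\ge c'(\log n/L_n)^{1/2}$ with $c'>0$. Since $\hat f_n\to f(0)$ a.s., by Theorem 4 with $Y\equiv1$, both conclusions fail.

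## 5. Orthogonal polynomial estimators

Let $p_j$ be the orthonormal Legendre polynomials on $[-1,1]$. In (1.1) take $K_r(u)=\sum_{j\le r}p_j(x)p_j(u)$, with integer $r$.

**THEOREM 5.** *Let $f$ vanish outside a compact interval $J\subset(-1,1)$. Assume (D), and let $r(n)\to\infty$ satisfy (2.5) and (2.6). Put $\kappa=\pi^{-1}(1-x^2)^{-1/2}$.*

(a) *The centered law (2.7) holds.*

(b) *If $n/(r^5L_n)\to0$ and both biases are $O(r^{-2})$, then (2.8) holds.*

(c) *Both biases are $O(r^{-2})$ if $f$ and $mf$ are $C^2$ on $[-1,1]$ and $C^3$ near $x$.*

Again (2.6) follows from (2.1) and (2.2) with an inactive cutoff, because $v_n\ge K_r(x)\sim\kappa r$ and $\sigma_n^2=O(r)$.

**PROOF.** We use the formulas of Laplace and Christoffel–Darboux (Szegő, 1975, Theorems 8.21.2 and 3.2.2). Uniformly for $\theta$ in compact subsets of $(0,\pi)$,
$$p_j(\cos\theta)=\Big(\frac2{\pi\sin\theta}\Big)^{1/2}\cos\{(j+\tfrac12)\theta-\tfrac\pi4\}+O(1/j).\tag{5.1}$$
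With $\alpha_r=(r+1)\{(2r+1)(2r+3)\}^{-1/2}<1$,
$$(u-x)K_r(u)=\alpha_r\{p_{r+1}(u)p_r(x)-p_r(u)p_{r+1}(x)\}.\tag{5.2}$$

By (5.1), the $p_j$ are uniformly bounded on $J$. Together with (5.2), this gives the first part of (2.4). Orthonormality and (5.1) give
$$\int_{-1}^1K_r^2=\sum_{j\le r}p_j^2(x)\sim\kappa r,\qquad\int_{-1}^1(K_{r'}-K_r)^2=\sum_{r<j\le r'}p_j^2(x)\le C(r'-r).$$
By (D), $x$ is interior to $J$. Hence (5.2) and orthonormality show that $[-1,1]\setminus J$ contributes $O(1)$ to the first integral. This proves (2.4), and Theorem 3 gives (a) and (b).

For (c), let $\psi$ be $f$ or $mf$. The quotient $\chi(u)=\{\psi(u)-\psi(x)\}/(u-x)$ is $C^2$ on $[-1,1]$. Since $\int_{-1}^1K_r=1$, the bias equals $\int_{-1}^1(u-x)K_r(u)\chi(u)\,du$. By (5.2), it suffices to show that $\int\chi p_j=O(j^{-2})$. Legendre's equation and two integrations by parts give
$$j(j+1)\int_{-1}^1\chi p_j=-\int_{-1}^1\{(1-u^2)\chi'\}'p_j=O(1).\qquad∎$$

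**REMARK 3.** The proof in [H] uses the bias order $O(r^{-2})$, but the only smoothness stated in that paper is twice differentiability. That is not enough for (2.8).

Take $x=0$ and a smooth density $f$, compactly supported in $(-1,1)$ and positive on $[-\frac12,\frac12]$. For $k\ge1$ let $\beta_k\ge0$ be smooth, nonzero and supported in $(2^{-k-1},2^{-k})$. Consider
$$\psi=\sum_k\pm j_k^{-5/4}\beta_kp_{j_k}.$$
On $[0,\frac12]$ we have $p_j=O(1)$ and $p_j'=O(j)$. By (5.1), $\int\beta_kp_j^2$ has a positive limit as $j\to\infty$. We can therefore choose even $j_k\uparrow\infty$ such that the $k$th term and its derivative are bounded by $4^{-k}$, and $\int\beta_kp_{j_k}^2\ge j_k^{-1/4}$. Then $\psi$ is smooth away from 0, and $\psi$ and $\psi'$ are $O(u^2)$. So $\psi$ is twice differentiable everywhere.

With independent fair signs, each inequality $|\int\psi p_{j_k}|\ge j_k^{-3/2}$ has probability at least $1/2$. Fix signs for which infinitely many hold. Let $m=\psi/f$ on $[0,\frac12]$ and $m=0$ elsewhere, and let $Y=m(X)+\xi$ with independent standard normal noise. Take $r=\lfloor n^{1/5}\rfloor$ and $a_n=\log n$. The degree and truncation conditions hold, including (2.1), since the variation of $K_r$ on $[-1,1]$ is $O(r^2)$.

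By (5.1), $|p_{j_k}(0)|$ is bounded away from zero. The biases of $\hat\psi_n$ at degrees $j_k-1$ and $j_k$ thus differ by at least a constant times $j_k^{-3/2}$. As $\lambda_n$ is of order $r^2L_n^{-1/2}$, the normalized bias is unbounded. By Theorem 5(a), the first line of (2.8) fails.
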